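\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,indentfirst}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bb}{\boldsymbol{\beta}}
\title{Consistency of Weighted Estimators for Stage Waiting Times by Freezing the Censoring Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Zhang, Qiu and Datta (2025) on the uniform consistency of inverse probability of censoring weighted (IPCW) estimators for stage waiting times. If each individual's weight is frozen at its final value, the product-limit estimator telescopes to a ratio of sample means. A derivative bound for a polynomial then shows that freezing has a negligible effect. The original proof relies on an unproved consistency property of the weights fitted by Aalen's model. We prove the theorem under that premise. We also prove it with no such premise for independent and stage-dependent censoring, for time-fixed covariates, and for time-dependent covariates under a mild leverage condition. An example shows that the printed hypotheses alone do not suffice for arbitrary time-dependent covariates. A small change in the weights removes this exception.
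\end{abstract}

\noindent{\bf Key Words:} Additive hazards; Competing risks; Dependent censoring; Hat matrix; Multi-stage model; Waiting time.

\section{Introduction}

In a multi-stage model a patient passes through several health conditions, and the time spent in one of them may matter more than the time since enrollment. Censoring, however, acts in calendar time. A patient who reaches a stage late has less follow-up left there, so waiting times are typically subject to dependent censoring (Wang and Wells, 1998; Lin et al., 1999).

Zhang, Qiu and Datta (2025), hereafter ZQD, estimate two quantities for a stage $j$: (1) the survival function $S_j$ of the waiting time, and (2) the cumulative incidence $P_{jj'}$ of moving on to stage $j'$. Their Theorem 1 states that the IPCW estimators of both are uniformly consistent on $[0,t]$ if the probability $K_i$ of remaining uncensored is positive and $\E K_i^{-2}<\infty$. No Markov property is required. Our aim is a simpler proof of this theorem.

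The weighting goes back to Robins and Rotnitzky (1992). Satten et al.\ (2001) and Datta and Satten (2002) fitted the weights by Aalen's additive model, and Satten and Datta (2002) introduced weighted estimators of this type for waiting times. Ryalen et al.\ (2019) proved consistency of related additive-hazard weights on a bounded interval, assuming an invertible design; their theorem on weighted estimators also assumes bounded fitted weights. Exact links between product-limit estimators and weighted averages are given by Satten and Datta (2001), Chen et al.\ (2026) and Mao (2026). In particular, the telescoping identity for constant weights that we use is well known, and is written out by Chen et al.\ (2026).

The only earlier proof of the theorem that we know is that of ZQD. It compares the weighted hazard estimators with the uncensored Nelson--Aalen estimators, treats the latter by martingale theory, and then invokes the continuity of scalar and matrix product integration. The comparison is delicate: their last error term is a total variation distance between the weighted and the uncensored counting processes, and each exit hidden by censoring contributes $1/n$ to it. We compare instead with an estimator built from the same censored sample, with the true weights held constant. It has the same jump times as the IPCW estimator and is simply a ratio of sample means. Population hazards, waiting-time martingales and limit theorems for product integrals are then unnecessary. So are the assumptions, made in the original proof, that the waiting times are continuous and that $\Pr(\text{waiting time}\ge t)>0$.

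One qualification is needed. ZQD invoke, without proof, the ``uniform Ces\`aro consistency'' of the fitted weights. This does not follow from the printed hypotheses, and without some condition of this kind the statement is false (Proposition 2). We therefore (i) prove the theorem with their premise made explicit, (ii) prove it without that premise for the censoring models of their paper and for the usual regression settings, and (iii) show that slightly modified weights work for every design.

Section 2 contains the definitions and results, and Section 3 some remarks. All proofs are in the Supplementary Material that follows the references.

\section{Methods}

\subsection{Notation and definition}

The model is a finite progressive tree and the individuals are i.i.d. Fix a non-terminal stage $j$ and a stage $j'$ entered directly from it. Let $X_i$ indicate that individual $i$ enters stage $j$ in the uncensored experiment, and let $\pi=\Pr(X_i=1)>0$. Write $T^*_{ij}$ and $U^*_{ij}$ for the entry and exit times, $W_i=U^*_{ij}-T^*_{ij}$ for the waiting time, and $D_i$ for the next stage. Put $W_i=\infty$ if $X_i=0$. The targets are
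\[
S_j(u)=\Pr(W_i>u\mid X_i=1),\qquad P_{jj'}(u)=\Pr(W_i\le u,\ D_i=j'\mid X_i=1).
\]
We also write $y(u)=\Pr(X_i=1,\ W_i\ge u)$. Fix a horizon $t$; the value $t=\infty$ is allowed if everyone who enters stage $j$ leaves it. The calendar time corresponding to waiting time $u$ is
\[
\tau_i(u)=\min(T^*_{ij}+u,\ U^*_{ij}),\qquad \tau_i=\tau_i(t),
\]
with $\tau_i(u)=0$ if $X_i=0$.

Let $T_i^*\le\infty$ be the time of reaching a terminal stage, $C_i$ the censoring time, and $T_i=\min(T_i^*,C_i)$. Let $N_i^c(s)=I(C_i\le s,\ C_i<T_i^*)$. Each individual carries a filtration, and $\F_s$ is their join. All the uncensored paths through the stages are $\F_0$-measurable. The censoring model is Aalen's, with predictable covariates $\bZ_i(s)\in\mathbb{R}^p$: the processes
\[
M_i^c(s)=N_i^c(s)-\int_0^s\lambda_i(r)\,dr,\qquad \lambda_i(s)=I(T_i\ge s)\,\bb(s)^{\rm T}\bZ_i(s),
\]
are $\F_s$-martingales. This is the usual assumption that the covariates account for the dependence between censoring and the stages. Since the compensators are continuous, almost surely no two censoring times coincide and none equals a given $\F_0$-measurable time.

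For $s\le T_i^*$ put $K_i(s)=\exp\{-\int_0^s\bb^{\rm T}\bZ_i\,dr\}$. We assume positivity in the form
\begin{equation}
\E\{1/K_i(\tau_i)\mid\F_0\}<\infty\quad\text{almost surely}.\tag{P}
\end{equation}
This follows from the condition $\E K_i^{-2}<\infty$ of ZQD, whether that is imposed at $\tau_i$ or at every fixed calendar time. If the covariate paths are $\F_0$-measurable, as for stage indicators and baseline covariates, (P) says only that $K_i(\tau_i)>0$.

\subsection{IPCW estimators for censored data}

Let $\bR(s)=\sum_iI(T_i\ge s)\bZ_i(s)\bZ_i(s)^{\rm T}$, with Moore--Penrose inverse $\bR^-(s)$, and put
\[
H_{ik}(s)=I(T_i\ge s)\,I(T_k\ge s)\,\bZ_i(s)^{\rm T}\bR^-(s)\bZ_k(s).
\]
The fitted cumulative censoring hazard of ZQD is $\hat\Lambda_i(s)=\sum_k\int_0^sH_{ik}\,dN_k^c$, and $\hat K_i=\prod(1-d\hat\Lambda_i)$. The true and fitted weights are thus
\[
w_i(s)=\{1-N_i^c(s)\}\exp\int_0^s\lambda_i\,dr,\qquad
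\hat w_i(s)=\{1-N_i^c(s)\}\prod_{k\ne i:\,N_k^c(s)=1}\frac1{1-H_{ik}(T_k)}.
\]
Let $\hat w_i^+$ be defined like $\hat w_i$, with $1+H_{ik}$ in place of $1/(1-H_{ik})$.

The hat matrix $H(s)$ is the orthogonal projection onto the column space of the at-risk design, and this space contains $(\lambda_1(s),\dots,\lambda_n(s))$. Hence
\begin{equation}\label{hat}
\sum_kH_{ik}\lambda_k=\lambda_i,\qquad \sum_kH_{ik}^2=H_{ii}\le1,\qquad \sum_iH_{ii}\le p .
\end{equation}
In particular $\sum_{k\ne i}H_{ik}^2=H_{ii}(1-H_{ii})\le1/4$. So $|H_{ik}|\le1/2$ for $k\ne i$, and the fitted weights are finite and nonnegative.

On the waiting-time scale write $v_i(u)=X_iw_i(\tau_i(u))$ and $\hat v_i(u)=X_i\hat w_i(\tau_i(u))$. For $u\le t$ and each successor $d$ of stage $j$, set
\[
\hat N_{jd}(u)=\sum_i\hat v_i(t)\,I(W_i\le u,\ D_i=d),\qquad
\hat Y_j(u)=\sum_i\hat v_i(u)\,I(W_i\ge u),
\]
and $\hat N_j=\sum_d\hat N_{jd}$. Let $\bar Y_j$ be $\hat Y_j$ with $v_i$ in place of $\hat v_i$. With $0/0=0$, the estimators of ZQD are almost surely
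\[
\hat S_j(u)=\prod_{s\le u}\Bigl\{1-\frac{\Delta\hat N_j(s)}{\hat Y_j(s)}\Bigr\},\qquad
\hat P_{jj'}(u)=\sum_{s\le u}\hat S_j(s-)\frac{\Delta\hat N_{jj'}(s)}{\hat Y_j(s)} .
\]
Finally, define
\[
Q_i(s)=\sum_{k\ne i}\int_0^sH_{ik}^2\,dN_k^c,\qquad
\rho_n(u)=\frac1n\sum_i|\hat v_i(u)-v_i(u)|.
\]
We need any \emph{one} of the following conditions.
\begin{itemize}
\item[(a)] The censoring model is independent or stage-dependent. That is, $\bZ_i(s)$ is the constant 1, alone or together with the indicators of the stage occupied just before $s$.
\item[(b)] $\max_{i\le n}Q_i(\tau_i)=O_p(1)$.
\item[(c)] The fitted weights are uniformly Ces\`aro consistent: $\sup_{u\le t}\rho_n(u)\to0$ in probability.
\end{itemize}
Condition (a) covers the censoring models in the simulations of ZQD. Condition (b) covers the usual regression settings (Proposition 1). Condition (c) is the premise of the original proof. ZQD do not define it, so we have written it in the form that justifies their replacement of $\hat Y_j$ by $\bar Y_j$.

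\medskip
{\bf Lemma 1} {\it Under {\rm (P)}, $\E\{w_i(\sigma)\mid\F_0\}=1$ for every $\F_0$-measurable time $\sigma\le\tau_i$.}

\medskip
{\bf Lemma 2} {\it {\rm (i)} There are identically distributed $\varepsilon_1,\dots,\varepsilon_n\ge0$, with $\E\varepsilon_1\to0$ as $n\to\infty$, such that $\hat w_i$ and $\hat w_i^+$ lie between $e^{-\varepsilon_i}w_i$ and $e^{\varepsilon_i}w_i$ at all times.

{\rm (ii)} Let $t<\infty$, and assume {\rm (P)} and either {\rm (a)} or {\rm (b)}. Then $\rho_n(t)\to0$ and $\rho_n(W_1\wedge t)\to0$ in probability. With $\hat w_i^+$ in place of $\hat w_i$, this holds under {\rm (P)} alone.}

\medskip
{\bf Theorem 1} {\it Assume {\rm (P)} and any one of {\rm (a)}, {\rm (b)}, {\rm (c)}. Then
\[
\sup_{u\le t}|\hat S_j(u)-S_j(u)|\xrightarrow{P}0,\qquad
\sup_{u\le t}|\hat P_{jj'}(u)-P_{jj'}(u)|\xrightarrow{P}0 .
\]
If the estimators are computed with $\hat w_i^+$ in place of $\hat w_i$, then {\rm (P)} alone is enough.}

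\medskip
To prove the theorem, we replace $\hat v_i(u)$ by $v_i(t)$ for all $u$. The product then telescopes, and Lemma 1 and the law of large numbers identify its limit. The replacement changes the estimator by at most the sum of the absolute changes in its hazard increments. By exchangeability, that sum can be controlled at the single time $W_1\wedge t$. This argument is given in Web Appendix B, and under (c) it uses only Lemma 1. Lemma 2 supplies what ZQD assume about the fitted weights. Both lemmas are proved in Web Appendix A.

\subsection{Extension to general covariates and conditional quantities}

The next two results, proved in Web Appendix C, describe the scope of the theorem. Neither is used in its proof.

\medskip
{\bf Proposition 1} {\it Condition {\rm (b)} holds in each of the following cases:
\begin{itemize}
\item[\rm (i)] the covariates do not change with time;
\item[\rm (ii)] $\tau_i\le\tau$ for a constant $\tau$, and $\lambda_i\le g$ on $[0,\tau]$ for a nonrandom integrable function $g$, as when the covariates are bounded and $\bb$ is integrable;
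\item[\rm (iii)] $\tau_i\le\tau$ for a constant $\tau$, $\E\sup_{s\le\tau}|\bZ_i(s)|^2<\infty$, and $\sup_{s\le\tau}\|n\bR^-(s)\|=O_p(1)$.
\end{itemize}}

{\bf Proposition 2} {\it There is a three-stage model with bounded covariates, constant $\bb$, continuous transition times and $K_i\ge e^{-2}$ at all times, in which $\hat S_j$ is not uniformly consistent on $[0,t]$ for any $t>0$.}

\medskip
The estimators of ZQD that condition on an earlier stage are products of $1-\hat S_j$ or $\hat P_{jj'}$ with estimated branching probabilities $\hat P_{ll'}(\infty)$. They are therefore uniformly consistent whenever Theorem 1 applies to stage $j$ with horizon $t$, and to each earlier stage $l$ in the product with an infinite horizon.

\section{Concluding Remarks}

The proof separates two matters. The product-limit part is a statement about finite sums, and needs only the law of large numbers. The censoring part rests on the three projection identities (\ref{hat}), and needs neither an invertible design nor consistent estimates of the regression coefficients.

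Several ingredients are classical. Lemma 1 is the identity of Robins and Rotnitzky (1992). The derivative bound in Web Appendix B is a finite form of Duhamel's equation (Gill and Johansen, 1990). The hat matrix identities are standard (Hoaglin and Welsch, 1978). The supermartingale inequality in case (a) is a relative of the downward bias of Kaplan--Meier integrals (Mauro, 1985). When $\bZ_i=1$, the weight $\hat w_i^+$ is the modified Kaplan--Meier weight of Koul et al.\ (1981). Proposition 2 uses the square-root argument of Kakutani (1948). Our contribution is the frozen-weight comparison, the treatment of Aalen's weights through leverages, and the example.

We have not considered convergence rates or the fractional risk estimator of ZQD, neither of which is part of their theorem.

\begin{center}{\bf\Large References}\end{center}
\begin{description}
\item[] Chen, R., Liu, S., Zuo, S., Zhao, L., Zhang, H., Tu, X., Chen, D.-T., and Mo, Q. (2026). Weighting scheme and construction in IPCW survival estimation. arXiv:2610.38102.
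\item[] Datta, S., and Satten, G.A. (2002). Estimation of integrated transition hazards and stage occupation probabilities for non-Markov systems under dependent censoring. {\it Biometrics} {\bf 58}, 792--802.
\item[] Gill, R.D., and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. {\it Annals of Statistics} {\bf 18}, 1501--1555.
\item[] Hoaglin, D.C., and Welsch, R.E. (1978). The hat matrix in regression and ANOVA. {\it The American Statistician} {\bf 32}, 17--22.
\item[] Kakutani, S. (1948). On equivalence of infinite product measures. {\it Annals of Mathematics} {\bf 49}, 214--224.
\item[] Koul, H., Susarla, V., and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. {\it Annals of Statistics} {\bf 9}, 1276--1288.
\item[] Lin, D.Y., Sun, W., and Ying, Z. (1999). Nonparametric estimation of the gap time distribution for serial events with censored data. {\it Biometrika} {\bf 86}, 59--70.
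\item[] Mao, L. (2026). Aalen--Johansen as an augmented IPCW estimator. arXiv:2611.32026.
\item[] Mauro, D. (1985). A combinatoric approach to the Kaplan--Meier estimator. {\it Annals of Statistics} {\bf 13}, 142--149.
\item[] Robins, J.M., and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In {\it AIDS Epidemiology: Methodological Issues}, 297--331.
\item[] Ryalen, P.C., Stensrud, M.J., and R{\o}ysland, K. (2019). The additive hazard estimator is consistent for continuous-time marginal structural models. {\it Lifetime Data Analysis} {\bf 25}, 611--638.
\item[] Satten, G.A., and Datta, S. (2001). The Kaplan--Meier estimator as an inverse-probability-of-censoring weighted average. {\it The American Statistician} {\bf 55}, 207--210.
\item[] Satten, G.A., and Datta, S. (2002). Marginal estimation for multi-stage models: waiting time distributions and competing risks analyses. {\it Statistics in Medicine} {\bf 21}, 3--19.
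\item[] Satten, G.A., Datta, S., and Robins, J. (2001). Estimating the marginal survival function in the presence of time dependent covariates. {\it Statistics \& Probability Letters} {\bf 54}, 397--403.
\item[] Wang, W., and Wells, M.T. (1998). Nonparametric estimation of successive duration times under dependent censoring. {\it Biometrika} {\bf 85}, 561--572.
\item[] Zhang, X., Qiu, P., and Datta, S. (2025). Conditional-marginal nonparametric estimation for stage waiting times from multi-stage models under dependent right censoring. arXiv:2504.17089.
\end{description}

\newpage
\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Web Appendix A}
\subsubsection*{Proof of Lemma 1}

Since $dw_i=-w_i(s-)\,dM_i^c$, the process $w_i$ is a local martingale starting at 1. On $[0,\tau_i]$ it is bounded by $1/K_i(\tau_i)$, which is integrable given $\F_0$. Optional stopping and conditional dominated convergence give the result. \hfill$\square$

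\subsubsection*{Proof of Lemma 2}

(i) By the first identity in (\ref{hat}), the error in the fitted cumulative hazard is a martingale:
\[
L_i(s)=\hat\Lambda_i(s)-\int_0^s\lambda_i\,dr=\sum_k\int_0^sH_{ik}\,dM_k^c .
\]
Its quadratic variation is $[L_i]=\sum_k\int_0^\infty H_{ik}^2\,dN_k^c$. By exchangeability and the second identity,
\[
\E[L_i]=\frac1n\sum_{k,l}\E\int_0^\infty H_{lk}^2\lambda_k\,ds=\E\int_0^\infty H_{11}\lambda_1\,ds .
\]
The third identity gives $\E H_{11}(s)\le p/n$. Since also $H_{11}\le1$, for every $c>0$ we have
\[
\E[L_i]\le\frac{c^2p}{n}+\E\int_0^\infty\lambda_1(s)\,I\{\max(s,\lambda_1(s))>c\}\,ds .
\]
The last term tends to 0 as $c\to\infty$, because $\E\int_0^\infty\lambda_1\,ds=\E N_1^c(\infty)\le1$. So $\E[L_i]\to0$. Put $\varepsilon_i=\sup_s|L_i(s)|+[L_i]$. Doob's inequality $\E\sup_sL_i(s)^2\le4\E[L_i]$ shows that $\E\varepsilon_i\to0$.

For $|h|\le1/2$, both $-\log(1-h)$ and $\log(1+h)$ are within $h^2$ of $h$. So, while $i$ is uncensored, $\log(\hat w_i/w_i)$ and $\log(\hat w_i^+/w_i)$ are within $[L_i]$ of $L_i$. Once $i$ is censored, all three weights are zero. This proves (i).

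\smallskip
(ii) Let $V_i=\hat w_i$ in case (a), and $V_i=\hat w_i^+$ otherwise. Both weights are bounded by $2^n$, start at 1, and satisfy
\begin{equation}\label{jump}
dV_i=V_i(s-)\sum_k\phi_k\,dN_k^c,\qquad \phi_i=-1 .
\end{equation}
For $k\ne i$, $\phi_k=H_{ik}/(1-H_{ik})$ for $\hat w_i$, and $\phi_k=H_{ik}$ for $\hat w_i^+$. Thus $V_i$ is a supermartingale provided that $\sum_k\phi_k\lambda_k\le0$.

For $\hat w_i^+$, this sum is $-H_{ii}\lambda_i\le0$ by (\ref{hat}). In case (a), $H$ averages over each stage's risk set, or over the whole risk set if $\bZ_i=1$. If the group of $i$ has $r\ge2$ members, each of the other $r-1$ has $\lambda_k=\lambda_i$ and $\phi_k=1/(r-1)$, so the sum is 0. If $i$ is alone or not at risk, the sum is $-\lambda_i\le0$.

Fix $i$ and an $\F_0$-measurable $\sigma\le\tau_i$ not depending on $n$. By the above and Lemma 1, $\E V_i(\sigma)\le1=\E w_i(\sigma)$. By (i), $V_i(\sigma)\to w_i(\sigma)$ in probability. Scheff\'e's argument now gives
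\[
\E|V_i(\sigma)-w_i(\sigma)|\le2\,\E\{w_i(\sigma)-V_i(\sigma)\}_+\to0 .
\]
Take $\sigma=\tau_i(u)$ with $u=t$ or $u=W_1\wedge t$. Individuals $2,\dots,n$ are exchangeable, so the convergence for $i=1,2$ yields
\begin{equation}\label{avg}
\frac1n\sum_i\E\,|V_i(\tau_i(u))-w_i(\tau_i(u))|\to0 .
\end{equation}
This settles case (a) and the assertion about $\hat w_i^+$.

In case (b), we have $\hat w_i=V_i\prod(1-H_{ik}^2)^{-1}\le V_i\,e^{2Q_i}$. For a constant $c\ge1$, the variable $\min\{\hat w_i(\sigma),cV_i(\sigma)\}$ tends to $w_i(\sigma)$ in probability. It is uniformly integrable, because $V_i(\sigma)$ converges in $L^1$. So (\ref{avg}) also holds with $\min(\hat w_i,cV_i)$ in place of $V_i$. On the event $\{\max_ie^{2Q_i(\tau_i)}\le c\}$ this minimum equals $\hat w_i$ on $[0,\tau_i]$ for every $i$. By (b), that event has probability arbitrarily close to 1 when $c$ is large. \hfill$\square$

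\subsection*{Web Appendix B}
\subsubsection*{Proof of Theorem 1}

Since $1-\hat S_j=\sum_d\hat P_{jd}$ and $1-S_j=\sum_dP_{jd}$, it is enough to treat $\hat P_{jj'}$. In Steps 1--3 we suppose that $y(t)>0$, so that $t<\infty$. Write $v_i=v_i(t)$ and $\hat v_i=\hat v_i(t)$.

\smallskip
{\bf Step 1: frozen weights telescope.} Put
\[
\tilde N_{jd}(u)=\sum_iv_i\,I(W_i\le u,\ D_i=d),\qquad \tilde Y_j(u)=\sum_iv_i\,I(W_i\ge u).
\]
Let $u_1<u_2<\cdots$ be the finitely many distinct values of the $W_i$ in $[0,t]$, and set
\[
a_{ld}=\Delta\hat N_{jd}(u_l)/\hat Y_j(u_l),\qquad b_{ld}=\Delta\tilde N_{jd}(u_l)/\tilde Y_j(u_l).
\]
Both arrays belong to the convex set of nonnegative arrays $x$ with row sums $x_{l+}\le1$. On this set define
\[
\Phi_u(x)=\sum_{l:\,u_l\le u}x_{lj'}\prod_{r<l}(1-x_{r+})\in[0,1].
\]
Then $\hat P_{jj'}(u)=\Phi_u(a)$. If $\tilde Y_j(t)>0$, then $1-b_{r+}=\tilde Y_j(u_{r+1})/\tilde Y_j(u_r)$ and $\tilde Y_j(u_1)=\tilde Y_j(0)$. Hence
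\[
\Phi_u(b)=\frac{n^{-1}\sum_iv_i\,I(W_i\le u,\ D_i=j')}{n^{-1}\sum_iv_i}.
\]
By Lemma 1, $\E(v_i\mid\F_0)=X_i$. The strong law therefore shows that this ratio tends to $P_{jj'}(u)$ for each $u$, and likewise for left limits. By monotonicity, as in the Glivenko--Cantelli theorem, the convergence is uniform on $[0,t]$.

\smallskip
{\bf Step 2: the polynomial $\Phi_u$ has slopes at most one.} For $u_l\le u$,
\[
\frac{\partial\Phi_u}{\partial x_{ld}}=\{I(d=j')-\Psi\}\prod_{r<l}(1-x_{r+})\in[-1,1],
\]
where $\Psi\in[0,1]$ is $\Phi_u$ computed from the rows after row $l$. Consequently
\begin{equation}\label{lip}
\sup_{u\le t}|\Phi_u(a)-\Phi_u(b)|\le\sum_{l,d}|a_{ld}-b_{ld}|
\le\sum_{i:\,W_i\le t}\left|\frac{\hat v_i}{\hat Y_j(W_i)}-\frac{v_i}{\tilde Y_j(W_i)}\right| .
\end{equation}

{\bf Step 3: the right side of (\ref{lip}) tends to zero.} Let $J_i=I(W_i\ge t,\ v_i>0)$ and $q=\E J_i$. We have $q>0$, since $\E\{v_iI(W_i\ge t)\}=y(t)>0$. If $J_i=1$, then $v_i(u)\ge1$ for all $u\le t$. So $\tilde Y_j$ and $\bar Y_j$ are at least $\sum_iJ_i$ on $[0,t]$. There we also have $\hat Y_j\ge\sum_iJ_i-o_p(n)$ uniformly. Under (c) this is immediate, and otherwise Lemma 2(i) gives $\hat Y_j\ge\sum_iJ_i-\sum_i\varepsilon_i$. Hence the event
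\[
G_n=\{\hat Y_j\ge nq/2\ \text{ and }\ \tilde Y_j\ge nq/2\ \text{ at each of }W_1\wedge t,\dots,W_n\wedge t\}
\]
has probability tending to 1. On $G_n$, the right side of (\ref{lip}) is at most
\[
\frac2q\,\rho_n(t)+\frac1n\sum_iv_i\eta_i,\qquad
\eta_i=I(G_n)\left|\frac n{\hat Y_j(W_i\wedge t)}-\frac n{\tilde Y_j(W_i\wedge t)}\right|\le\frac2q .
\]
The first term is $o_p(1)$ by (c) or Lemma 2(ii). By exchangeability, the second has mean $\E(v_1\eta_1)$.

Put $u=W_1\wedge t$. Condition on individual 1 and apply the law of large numbers to the others. By Lemma 1, both $\bar Y_j(u)/n$ and $\tilde Y_j(u)/n$ tend to $y(u)$. Moreover $|\hat Y_j(u)-\bar Y_j(u)|/n\le\rho_n(u)=o_p(1)$, again by (c) or Lemma 2(ii). So $\eta_1\to0$ in probability, and $\E(v_1\eta_1)\to0$ by dominated convergence. With Steps 1 and 2, this proves the theorem when $y(t)>0$.

\smallskip
{\bf Step 4: the case $y(t)=0$, including $t=\infty$.} For $0<\epsilon<1$ let $t_0=\inf\{u:S_j(u)\le\epsilon\}$. Then $t_0\le t$ is finite, $S_j(t_0)\le\epsilon$ and $y(t_0)\ge\pi\epsilon>0$. The hypotheses for $t$ imply those for $t_0$, so the theorem holds on $[0,t_0]$. After $t_0$, the function $P_{jj'}$ increases by at most $S_j(t_0)\le\epsilon$, and $\hat P_{jj'}$ by at most $\hat S_j(t_0)\le\epsilon+o_p(1)$. The error on $[0,t]$ is therefore at most $\epsilon+o_p(1)$, and $\epsilon$ is arbitrary.

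\smallskip
The same four steps apply to the weights $\hat w_i^+$, for which Lemma 2 needs only (P). \hfill$\square$

\subsection*{Web Appendix C}
\subsubsection*{Proof of Proposition 1}

(i) The leverage $H_{ii}$ is the maximum of $2x_i-|x|^2$ over the column space of the design, and the maximum is attained at $x=(H_{ik})_k$. When other individuals leave the risk set, set their coordinates to zero. Because the covariates are fixed, the resulting vector lies in the new column space. So $H_{ii}$ does not decrease while $i$ is at risk, and it gains at least $H_{ik}^2$ when $k$ is censored. Since $H_{ii}\le1$, we obtain $Q_i(\infty)\le1$.

(ii), (iii) By (\ref{hat}), $\max_iQ_i(\tau_i)\le\sum_iQ_i(\tau)\le\sum_k\int_0^\tau H_{kk}\,dN_k^c$. In case (ii), the last sum has mean at most $p\int_0^\tau g$. In case (iii), it is at most
\[
\sup_{s\le\tau}\|n\bR^-(s)\|\cdot\frac1n\sum_k\sup_{s\le\tau}|\bZ_k(s)|^2=O_p(1).\tag*{$\square$}
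\]

\subsubsection*{Proof of Proposition 2}

{\bf The model.} Take stages $0\to1\to2$ and $j=1$. Let $\bZ_i=(1,A_i,x_i)$, where $A_i(s)$ indicates that individual $i$ is \emph{active} at time $s$, and $x_i(s)=0$ when it is not. The censoring hazard is $x_i(s)$.

For each $m\in\{4!,5!,\dots\}$, reserve a block of $m^2$ consecutive unit time intervals, called slots, with different blocks disjoint. Each individual has one of the following types, known at time 0.
\begin{itemize}
\item With probability $2^{-m}$, it is active throughout block $m$, with $x_i=0$.
\item For each slot of block $m$ and each $x\in\{1,2\}$, with probability $2^{-m}$ it is active in that slot only, with $x_i=x$.
\item With the remaining probability, it is never active. This is positive because $\sum_m(2m^2+1)2^{-m}<1$.
\end{itemize}
An individual enters stage 1 an exponential time after its activity ends (after time 0 if it is never active). It stays there for an independent standard exponential time $W_i$. Clearly $K_i\ge e^{-2}$.

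The matrix $H$ has no nonzero entries between active and inactive individuals, and only active individuals can be censored. So $\hat w_i$ changes only while $i$ is active, and in stage 1 it equals a constant $\hat v_i$. By telescoping, $\hat S_1$ is the $\hat v_i$-weighted empirical survival function of the $W_i$, and these weights are independent of the $W_i$.

{\bf One weight is very large.} Let $n=2^m$ with $m\to\infty$. Call a slot of block $m$ \emph{good} if exactly one individual has $x_i=1$ and exactly one has $x_i=2$ in it. One slot is good with probability tending to $e^{-2}$, and two given slots with probability tending to $e^{-4}$. By Chebyshev's inequality, at least $m^2/10$ slots are good with probability tending to 1. Also with probability tending to 1, nobody is active in a later block. With probability tending to $e^{-1}$, exactly one individual $i_0$ is active throughout block $m$. Condition on $\F_0$ and suppose that these three events occur.

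Individual $i_0$ is never censored, and $\hat K_{i_0}$ is a martingale because $\sum_kH_{i_0k}\lambda_k=\lambda_{i_0}=0$. Its final value $1/\hat v_{i_0}$ is thus a product of independent positive factors of mean 1, one for each slot. In a good slot the active individuals have $x=0,1,2$, and the row of $H$ for $i_0$ is $(5/6,\,1/3,\,-1/6)$. After one censoring, the active part of $H$ is the identity. So the factor is $2/3$, $7/6$ or $1$, with fixed positive probabilities. By Jensen's inequality, its square root has a fixed mean below 1, while in the other slots the square root has mean at most 1. Hence
\[
\E(\hat v_{i_0}^{-1/2}\mid\F_0)\le e^{-cm^2}
\]
for a constant $c>0$. By Markov's inequality, $\hat v_{i_0}\ge e^{cm^2}$ with probability tending to 1.

{\bf The other weights are much smaller.} For $\hat w_i$, the drift rate in (\ref{jump}) is zero while $i$ is inactive. While $i$ is active, (\ref{hat}) and $\lambda_k\le2$ give
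\[
\sum_k\phi_k\lambda_k=\sum_{k\ne i}\frac{H_{ik}^2\lambda_k}{1-H_{ik}}-H_{ii}\lambda_i\le4\sum_{k\ne i}H_{ik}^2\le1 .
\]
So $\E(\hat v_i\mid\F_0)\le e^{\ell_i}$, where $\ell_i$ is the length of the active period. If $m=r!$, then $\ell_i\le(m/r)^2$ for all $i\ne i_0$. These weights therefore have total conditional mean at most $2^me^{(m/r)^2}=e^{o(m^2)}$.

It follows that the share of the total weight carried by $i_0$ tends to 1 in probability. With probability at least $e^{-1}(1-e^{-t})-o(1)$, the estimator $\hat S_1$ then has a jump larger than $2/3$ in $[0,t]$. Since $S_1$ is continuous, on this event $\sup_{u\le t}|\hat S_1(u)-S_1(u)|\ge1/3$. \hfill$\square$

\end{document}
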